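# VARIANCE FUNCTION ESTIMATION WITH NONSMOOTH TRANSFORMATIONS OF RESIDUALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Variance parameters in heteroscedastic regression are often estimated by regressing a transformation $T$ of the absolute residuals on its expectation. Davidian and Carroll (1987) gave a linear expansion of such estimators for smooth $T$. We remove the smoothness requirement, for independent errors and smooth mean and variance models of fixed dimension.

First, suppose that the errors have finite Fisher information in a uniform sense, and that the preliminary fit is root-$N$ consistent and Lipschitz in the data, as regular least squares fits are. Then the expansion holds for every Borel $T$ for which the transformed errors have uniformly integrable squares. No discretization, sample splitting or trimming is needed.

Second, for arbitrary fits and $T$ with a monotone singularity at zero, we determine how many small residuals must be deleted. Under conditions on the error densities, the criterion is sufficient for all designs. It is also necessary for designs in general position, given positive weights and positive density near zero. For the logarithm the answer is the number of regression parameters.

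Third, for Lipschitz densities, powers $|\lambda|<1/2$ and enough deletions, the remainder is $O_p(N^{-(2\lambda+1)/4})$. For asymptotically linear fits and convergent designs it has a mixed normal limit.

## 1. INTRODUCTION

Let $Y_1,\dots,Y_N$ be independent, with

$$Y_i=f(x_i,\beta)+e_i,\qquad Ee_i=0,\qquad \operatorname{var}(e_i)=\sigma^2g^2(z_i,\beta,\theta).\tag{1.1}$$

The $x_i$ and $z_i$ are known, $\beta$ has $p$ components, and $\theta$ describes the heteroscedasticity. Familiar choices are $g=f(x_i,\beta)^\theta$ and $g=\exp(z_i^t\theta)$.

Davidian and Carroll (1987) observed that most estimators of $\theta$ are weighted regressions whose responses are $T(|r_i|)$, where the $r_i$ are residuals from a preliminary fit. Their Theorem 4.1 expands such an estimator as a sum of independent terms plus a linear function of the error in the fit. It is stated for smooth $T$ and any root-$N$ consistent fit, with unspecified regularity conditions and a sketch of proof.

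Three later lines of work allow some roughness in $T$.

- Uniform expansions apply when the oscillation of $T(|e_i-u|)$ over small intervals of $u$ is controlled; see Randles (1982), Andrews (1994), Chen, Linton and Van Keilegom (2003) and van der Vaart and Wellner (2007). They need a finite envelope, which excludes the logarithm.
- Smoothness of the error law can replace smoothness of $T$ for nonrandom local shifts. By Le Cam's device this covers fits rounded to a grid of mesh $N^{-1/2}$; see Bickel (1982) and Schick (2001). For rough $T$ it says nothing about the unrounded fit.
- Chen, Syrgkanis and Austern (2022) replace uniformity by stability. They require that replacing one observation change the moment function by $o(N^{-1/2})$ in $L^2$. For the sample mean and a logarithm or a step function, the change is typically of exact order $N^{-1/2}$.

Our conclusions go beyond each of these. All assume smooth models of fixed dimension, and the precise conditions are in Sections 3 and 4.

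(I). If the fit is root-$N$ consistent and Lipschitz in the data, and the errors satisfy a uniform Fisher information condition, the expansion needs only measurability of $T$ and a second moment condition. The reason is that a sufficiently small fixed fraction of the residuals has a joint law contiguous to that of the corresponding errors.

(II). Let the fit be arbitrary, with error $O_p(N^{-\nu})$ for $1/4<\nu\le1/2$. Let $T$ be unbounded and monotone near zero and regular elsewhere, and delete the $k$ smallest absolute residuals. Under conditions on the densities, the expansion holds for all such fits when

$$k\ge p\quad\text{and}\quad x^{\gamma}T(x)\to0\ \text{ as }x\downarrow0,\qquad \gamma=\frac{k+1-p}{2(k+1-\nu p)}.$$

Under nondegeneracy conditions on the design, weights and densities, this criterion is also necessary.

(III). For Lipschitz densities, root-$N$ fits and enough deletions, we bound the remainder for powers $|\lambda|<1/2$. We also find its limit law for asymptotically linear fits and convergent designs. For the logarithm its order is $N^{-1/4}$.

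Section 2 gives a motivating example and Section 3 defines the estimators. Section 4 states the theorems and Section 5 applies them. Proofs are in the appendices.

## 2. AN EXAMPLE: THE LOGARITHM METHOD AND ITS INLIERS

Harvey (1976) proposed $T(x)=\log x$. Suppose the error density is continuous and positive at zero. The coefficient of the preliminary fit in the classical expansion involves $E(1/e_i)$, which does not exist. A uniform Taylor argument also fails, because

$$\sup_{|u|\le N^{-1/2}}\big|\log|e_i-u|\big|=\infty$$

for about $N^{1/2}$ of the observations.

This difficulty affects real estimators. In a linear model, a least absolute deviations fit can be chosen to interpolate $p$ observations. It is then root-$N$ consistent under the usual conditions, yet $p$ of the responses equal $-\infty$. Davidian and Carroll recognized the danger of such inliers and recommended deleting a few, but their theory does not treat deletion.

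We are left with two questions. For which fits is deletion unnecessary? How many deletions protect against every fit?

## 3. ESTIMATION OF $\theta$

### 3.1 Regression methods with deletion

Write $\alpha=(\eta,\theta^t)^t$, where $\eta$ is a scale parameter. Let $T:[0,\infty)\to[-\infty,\infty]$ be Borel, and let $M_i$ be a model for the transformed errors, so that $M_i(\alpha,\beta)=ET(|e_i|)$ at the true values.

Put $d_i(b)=|Y_i-f(x_i,b)|$, with ordered values $d_{(1)}(b)\le\dots\le d_{(N)}(b)$. Given preliminary estimators $(\hat\alpha_*,\hat\beta_*)$ and a fixed $k\ge0$, let $D$ index the $k$ smallest $d_i(\hat\beta_*)$. The estimator $\hat\alpha$ solves, in $a$,

$$\sum_{i\notin D}W_i(a,\hat\alpha_*,\hat\beta_*)\,\big[T\{d_i(\hat\beta_*)\}-M_i(a,\hat\beta_*)\big]=0.\tag{3.1}$$

Here $W_i=H_i/V_i$, where $H_i=\partial M_i/\partial\alpha$ and $V_i$ is a working variance. The case $k=0$ is the class of Davidian and Carroll. If a retained response is infinite, (3.1) has no solution.

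Omitted arguments take their true values, and $\dot f_i$ is the gradient of $f(x_i,\cdot)$ at $\beta$. Define

$$C_i=W_i\{T(|e_i|)-M_i\},\qquad B_{1,N}=N^{-1}\sum W_iH_i^t,$$

$$B_{2,N}=-N^{-1}\sum W_i(\partial M_i/\partial\beta)^t,\qquad B_{3,N}=N^{-1}\sum \dot m_iW_i\dot f_i^{\,t}.$$

The constants $\dot m_i$ are specified in each theorem. We assume the following throughout.

**(A)** On a fixed neighborhood of the true values, $f(x_i,\cdot)$, $M_i$ and $W_i$ are twice continuously differentiable. There, $M_i$, $W_i$ and the first two derivatives of all three are bounded uniformly in $i$. The inverses $B_{1,N}^{-1}$ are bounded for large $N$. The variables $T^2(|e_i|)$ are uniformly integrable.

### 3.2 Preliminary fits

A fit has *rate $\nu$* if $(\hat\alpha_*,\hat\beta_*)-(\alpha,\beta)=O_p(N^{-\nu})$. We always take $1/4<\nu\le1/2$.

A fit is *Lipschitz* if for each $\epsilon>0$ there are a constant $L$ and Borel sets $\mathcal G_N\subset\mathbb R^N$ such that, for large $N$, $P(Y\in\mathcal G_N)\ge1-\epsilon$ and

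$$\|\hat\beta_*(y)-\hat\beta_*(y')\|\le LN^{-1/2}\|y-y'\|,\qquad y,y'\in\mathcal G_N.\tag{3.2}$$

Norms are Euclidean. Linear least squares is Lipschitz when the eigenvalues of $N^{-1}\sum x_ix_i^t$ are bounded away from zero. Appendix B verifies (3.2) for solutions of regular estimating equations, including nonlinear and generalized least squares.

## 4. AN ASYMPTOTIC THEORY WITHOUT SMOOTHNESS

Define $R_N$ by

$$B_{1,N}N^{1/2}(\hat\alpha-\alpha)=N^{-1/2}\sum_{i=1}^NC_i+(B_{2,N}+B_{3,N})N^{1/2}(\hat\beta_*-\beta)+R_N.\tag{4.1}$$

We say that *the expansion holds* if some consistent sequence solves (3.1) with probability tending to one, and $R_N=o_p(1)$ for every such sequence.

### 4.1 Arbitrary transformations

We use the following information condition.

**(F)** The error $e_i$ has density $q_i$. The function $\phi_i=q_i^{1/2}$ is locally absolutely continuous, and the families $\{\phi_i\}$ and $\{\phi_i'\}$ are relatively compact in $L^2(\mathbb R)$.

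This holds if the standardized errors $e_i/(\sigma g_i)$ have a common density with finite Fisher information for location, and the $g_i=g(z_i,\beta,\theta)$ are bounded away from zero and infinity. Indeed, dilation is continuous in $L^2$.

**Theorem 4.1.** *Assume (A) and (F), and put*

$$\dot m_i=E\{T(|e_i|)\,q_i'(e_i)/q_i(e_i)\}.$$

*Then the expansion holds for every Lipschitz fit of rate $1/2$ and every fixed $k$, including $k=0$.*

Thus $T$ may be discontinuous everywhere and unbounded on every interval. When integration by parts is valid, $\dot m_i=-E\{T'(|e_i|)\operatorname{sign}(e_i)\}$, which is the coefficient of Davidian and Carroll.

The score form of $\dot m_i$ is familiar from the theory of discretized estimators. The idea of treating only part of the sample at a time goes back to the conditional limit theorems of Le Cam (1958); see also Holst (1981). Our proof uses a change of variables in place of conditioning on a sum.

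**Corollary 4.1.** *In Theorem 4.1, suppose that the errors are symmetric and $M_i$ does not depend on $\beta$. Then $B_{1,N}N^{1/2}(\hat\alpha-\alpha)=N^{-1/2}\sum C_i+o_p(1)$, as if $\beta$ were known.*

This follows because $q_i'/q_i$ is odd, so that $B_{2,N}=B_{3,N}=0$.

### 4.2 Arbitrary preliminary fits

We now drop (F) and (3.2), and impose some structure on $T$.

**(S1)** $T=T_1-S$. The function $S$ is nonnegative and nonincreasing, vanishes on $[1,\infty)$, and has $S(0)=S(0+)\le\infty$. For some $0<c<1/2$, $S(x)\le Cx^{-c}$. Unless $S\equiv0$, the $e_i$ have uniformly bounded densities $q_i$.

**(S2)** For some $\kappa>0$, all $i$, and all sufficiently small $|u|$ and $\delta$,

$$E\sup_{|v-u|\le\delta}\big|T_1(|e_i-v|)-T_1(|e_i-u|)\big|^2\le C\delta^\kappa .$$

**(S3)** For some bounded constants $\dot m_i$, as $u\to0$,

$$\sup_i\big|ET(|e_i-u|)-M_i-\dot m_iu\big|=o(|u|^{1/(2\nu)}).$$

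Condition (S2) is the usual one of Andrews (1994) and Chen et al. (2003), so the case $S\equiv0$ is the known theory. For $\nu=1/2$, (S3) is uniform differentiability at zero.

For $n\ge p$, call the design *spread of order $n$* if, for some $c_0>0$ and all large $N$, there are disjoint sets $I_1,\dots,I_n\subset\{1,\dots,N\}$ with two properties. Each has at least $c_0N$ elements. Any $p$ gradients $\dot f_i$ from $p$ different sets have determinant at least $c_0$ in absolute value. Polynomial regression at equally spaced points of an interval is spread of every order.

**Theorem 4.2.** *Assume (A) and (S1)–(S3). Let $\gamma=(k+1-p)/\{2(k+1-\nu p)\}$ when $k\ge p$, and consider the criterion*

$$\begin{cases}S\text{ is bounded},&k<p,\\ x^\gamma S(x)\to0\text{ as }x\downarrow0,&k\ge p.\end{cases}\tag{4.2}$$

*(a) If (4.2) holds, the expansion holds for every fit of rate $\nu$.*

*(b) Suppose that a fit of rate $\nu$ exists and the design is spread of order $\max(p,k+1)$. Suppose also that, for some $c_0>0$ and all $i$, $q_i\ge c_0$ on $[-c_0,c_0]$ and the first coordinate of $W_i$ is at least $c_0$. If (4.2) fails, the expansion fails for some fit of rate $\nu$ that almost surely has no zero residual. When $k<p$, this fit can be chosen within $o_p(N^{-\nu})$ of any given fit of rate $\nu$.*

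The last assertion shows that the Lipschitz condition in Theorem 4.1 cannot be replaced by asymptotic equivalence to least squares, even for the logarithm and normal errors.

### 4.3 The remainder

Consider

$$T(x)=(x^\lambda-1)/\lambda,\qquad |\lambda|<1/2,\tag{4.3}$$

read as $\log x$ when $\lambda=0$. Put

$$h=\lambda+\tfrac12,\qquad v_\lambda=\int\{T(|y-1|)-T(|y|)\}^2dy<\infty .$$

We have $v_0=\pi^2$, since the Hilbert transform is an $L^2$ isometry and sends $1_{[0,1]}$ to $\pi^{-1}\log|y/(y-1)|$.

**Theorem 4.3.** *Assume (A) and (4.3), and let the errors have uniformly Lipschitz densities $q_i$. If $\lambda\le0$, assume $k+1>p/(1+2\lambda)$. Let $\dot m_i$ be the derivative of $ET(|e_i-u|)$ at $u=0$. Then, for every fit of rate $1/2$, the expansion holds with*

$$R_N=O_p(N^{-h/2}).$$

*Suppose further that*

$$\Gamma(t)=\lim_N N^{-1}\sum q_i(0)\,|\dot f_i^{\,t}t|^{2h}\,W_iW_i^t$$

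*exists for all $t\in\mathbb R^p$, and that $N^{1/2}(\hat\beta_*-\beta)=N^{-1/2}\sum\ell_{Ni}(e_i)+o_p(1)$. Here the $\ell_{Ni}(e_i)$ have mean zero, uniformly integrable squared norms, and average covariance tending to $\Omega$. Then*

$$N^{h/2}R_N\ \xrightarrow{d}\ \{v_\lambda\Gamma(U)\}^{1/2}Z,$$

*where $U\sim N(0,\Omega)$ and $Z$ is an independent standard normal vector.*

The order is therefore exact unless $\Gamma(U)=0$ almost surely. This is a law of the type found by Kiefer (1967) for quantiles. Arcones (1996) obtained exact remainders for $L_p$ regression estimators. The fractional Brownian limit in the proof has precedents in estimation with singular densities; see Ibragimov and Has'minskii (1981). The additional feature here is that, for $\lambda\le0$, the undeleted sum is unbounded as a function of the fit.

## 5. APPLICATIONS AND FURTHER RESULTS

### 5.1 Logarithms and powers

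For (4.3), take $T_1=\max(T,0)$ and $S=\max(-T,0)$. Lemma A.4 verifies (S1)–(S3) for uniformly Lipschitz densities. Solving (4.2) for $k$ gives the following.

**Corollary 5.1.** *Assume (A), (4.3) with $\lambda\le0$, and uniformly Lipschitz densities. The expansion holds for all fits of rate $1/2$ if*

$$k\ge\left\lfloor \frac{p(1+\lambda)}{1+2\lambda}\right\rfloor .$$

*Under the additional conditions of Theorem 4.2(b), this inequality is necessary. For the logarithm the threshold is $k=p$ at every rate $\nu\in(1/4,1/2]$.*

The thresholds for $\lambda=0,-1/4,-1/3$ are $p$, $\lfloor3p/2\rfloor$ and $2p$. For $0<\lambda<1/2$, $S$ is bounded and no deletion is needed. For the logarithm, integration by parts gives

$$\dot m_i=-\lim_{\delta\downarrow0}E\{e_i^{-1}1(|e_i|>\delta)\},$$

which replaces the undefined expectation of Section 2.

The leading terms of (4.1) do not involve $k$. A fixed number of deletions can thus restore the expansion, but it cannot improve the first order efficiency that the expansion describes.

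### 5.2 Accuracy of the expansion for the logarithm

Take a normal location model, the sample mean, $T=\log$, $M_i=\eta$, $W_i=1$ and $k=1$. By Theorem 4.3,

$$N^{1/4}R_N\xrightarrow{d}\pi(2\pi)^{-1/4}|U|^{1/2}Z,$$

with $U$ and $Z$ independent standard normal variables. This limit has variance $\pi$, while the leading term has variance $\pi^2/8$. The ratio of the asymptotic standard deviations is $(8/\pi)^{1/2}N^{-1/4}$, which is about one half at $N=100$.

### 5.3 The role of the information condition

Condition (F) cannot simply be omitted from Theorem 4.1. Take a location model with errors uniform on $[-1,1]$, the sample mean, $T(x)=x^2+1(x>1)$, $M_i=\eta$, $W_i=1$ and $k=0$.

For small $u$, the number of $i$ with $|e_i-u|>1$ is binomial with mean $N|u|/2$, and it is monotone in $u$ on each side of zero. Hence

$$N^{1/2}(\hat\eta-\eta)=N^{-1/2}\sum C_i+\tfrac12N^{1/2}|\bar e|+o_p(1).$$

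No choice of $B_{3,N}$ makes $R_N$ negligible.

## 6. DISCUSSION

Under the information condition, regularity of the preliminary fit replaces all smoothness of the transformation. In particular, the logarithm method based on regular least squares residuals needs no deletion to first order. When only the rate of the fit is known, singular transformations do need deletion, and Theorem 4.2 gives the amount.

Our results keep $p$ and $k$ fixed, and necessity is proved only for spread designs. A fit whose weights are computed from a rough $T$ need not be Lipschitz. Theorem 4.2 covers such an iterated fit when its conditions hold, but Theorem 4.1 may not.

## APPENDIX A. PROOFS OF MAJOR RESULTS

Write $\rho=N^{-\nu}$, $u_i(b)=f(x_i,b)-f(x_i,\beta)$ and $r_i=e_i-u_i(\hat\beta_*)$. Let $L_0$ be a common Lipschitz constant of the $u_i$ near $\beta$.

Put $\mathcal B=\{b:\|b-\beta\|\le K\rho\}$. For large $K$, the fit lies in $\mathcal B$ with probability arbitrarily near one. Bounds that are uniform on $\mathcal B$ for each $K$ therefore apply at $\hat\beta_*$. Constants $C$ may depend on $K$, but not on $N$ or $i$. Expectations of suprema are outer expectations where necessary.

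### A.1 Two preliminary lemmas

For a bounded nonrandom sequence $w$, let

$$G_N(w)=N^{-1/2}\sum_{i\notin D}w_i\{T(|r_i|)-M_i\}.$$

**Lemma A.1.** *Suppose that*

$$G_N(w)=O_p(N^{1/2}\rho)\ \text{ for every bounded }w,\qquad \sum_{i\notin D}|T(|r_i|)|=O_p(N).\tag{A.1}$$

*Then consistent solutions of (3.1) exist, and each satisfies*

$$R_N=G_N(W)-N^{-1/2}\sum C_i-B_{3,N}N^{1/2}(\hat\beta_*-\beta)+O_p(N^{1/2}\rho^2).$$

*Proof.* Let $\Psi_N(a)$ be $N^{-1}$ times the left side of (3.1), and put $\delta=\|a-\alpha\|+\|\hat\alpha_*-\alpha\|+\|\hat\beta_*-\beta\|$. Expand $W_i$ and $M_i$ to first order, with remainders $O(\delta^2)$. Apply the first part of (A.1) to the derivatives of $W_i$, and the second part to its remainder. Uniformly for $a$ near $\alpha$, this gives

$$\Psi_N(a)=N^{-1/2}G_N(W)-B_{1,N}(a-\alpha)+B_{2,N}(\hat\beta_*-\beta)+O_p(\rho)\delta+O_p(1)\delta^2.\tag{A.2}$$

The deleted indices change the two matrices by $O(1/N)$, which is absorbed in $O_p(\rho)\delta$.

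With probability tending to one, the continuous map $a\mapsto a+B_{1,N}^{-1}\Psi_N(a)$ sends the ball $\|a-\alpha\|\le\rho^{1/2}$ into itself. Brouwer's theorem gives a solution there. For any consistent solution, (A.2) gives $\|\hat\alpha-\alpha\|\le O_p(\rho)+o_p(1)\|\hat\alpha-\alpha\|$. Thus $\delta=O_p(\rho)$, and substitution in (A.2) finishes the proof. □

The argument applies to any responses satisfying (A.1).

The next lemma is a special case of the bracketing central limit theorem (van der Vaart and Wellner, 1996, Theorem 2.11.9). Its second condition makes the bracketing numbers polynomial.

**Lemma A.2.** *For each $N$, let $X_{Ni}(t)$, $\|t\|\le K$, be independent processes on a ball of $\mathbb R^p$, with $X_{Ni}(0)=0$. Put $F_{Ni}=\sup_t|X_{Ni}(t)|$. Suppose that $\sum_iEF_{Ni}^21(F_{Ni}>\epsilon)\to0$ for every $\epsilon>0$. Suppose also that, for some $\kappa>0$ and all $t$ and $\delta$,*

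$$\sum_iE\sup_{\|s-t\|\le\delta}|X_{Ni}(s)-X_{Ni}(t)|^2\le C\delta^\kappa.$$

*Then $\sup_t|\sum_i\{X_{Ni}(t)-EX_{Ni}(t)\}|=O_p(1)$. It is $o_p(1)$ if the variance of the sum tends to zero at each $t$.*

### A.2 Proof of Theorem 4.1

Here $\rho=N^{-1/2}$. A subscript $I$ denotes the subvector with indices in $I$.

**Lemma A.3.** *Under the conditions of Theorem 4.1, for each $\epsilon>0$ there are constants $m$ and $C_\epsilon$ with the following property. For large $N$, there are a partition of $\{1,\dots,N\}$ into $m$ blocks and an event $\mathcal E_N$ of probability at least $1-\epsilon$ such that $\|\hat\beta_*-\beta\|\le C_\epsilon\rho$ on $\mathcal E_N$ and*

$$P(\mathcal E_N,\ r_I\in A)\le C_\epsilon P(e_I\in A)\tag{A.3}$$

*for every block $I$ and every Borel set $A$.*

*Proof. Step 1: a lower bound on likelihood ratios.* For any nonrandom sets $I=I_N$, put

$$\Lambda_I(b)=\prod_{i\in I}\frac{q_i\{e_i-u_i(b)\}}{q_i(e_i)}.$$

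We show that

$$\inf_{b\in\mathcal B}\log\Lambda_I(b)\ge-O_p(1).\tag{A.4}$$

Let $X_i(t)=\phi_i\{e_i-u_i(\beta+\rho t)\}/\phi_i(e_i)-1$ and $F_i=\sup_{\|t\|\le K}|X_i(t)|$. An increment of $\phi_i$ is bounded by the integral of $|\phi_i'|$ over the corresponding interval. Minkowski's inequality therefore gives

$$E\sup_{\|s-t\|\le\delta}|X_i(s)-X_i(t)|^2\le(2L_0\rho\delta)^2\|\phi_i'\|_2^2 .$$

This verifies the second condition of Lemma A.2, and shows that $\sum EF_i^2\le C$.

For the first condition, let $\delta_N=L_0K\rho$, and let $\chi_i(y)$ be the average of $|\phi_i'|$ over $[y-\delta_N,y+\delta_N]$. Then $F_i\le2\delta_N\chi_i(e_i)/\phi_i(e_i)$, so for $\zeta>0$,

$$\sum EF_i^21(F_i>\zeta)\le C\max_{i\le N}\int\chi_i^2\,1(\zeta\phi_i<2\delta_N\chi_i).$$

Take maximizing indices along any subsequence. By (F), there is a further subsequence along which $\phi_i\to\phi$ and $\phi_i'\to\phi'$ in $L^2$, where $\phi'$ is the weak derivative of $\phi$. Moving averages are $L^2$ contractions converging strongly to the identity, so also $\chi_i\to|\phi'|$ in $L^2$. We may assume that these convergences hold almost everywhere.

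The indicator then tends to zero almost everywhere on $\{\phi>0\}$, while $\phi'=0$ almost everywhere on $\{\phi=0\}$. Hence the integral tends to zero. Lemma A.2 applies, and also $\max_iF_i=o_p(1)$.

Since $\|\phi_i\|_2=1$,

$$EX_i(t)=-\tfrac12\big\|\phi_i\{\cdot-u_i(\beta+\rho t)\}-\phi_i\big\|_2^2\ge-C/N.$$

When $\max F_i\le1/2$, the inequality $\log(1+x)\ge x-x^2$ gives

$$\log\Lambda_I(\beta+\rho t)\ge2\sum_IX_i(t)-2\sum_IF_i^2.$$

This proves (A.4).

*Step 2: a change of variables.* Choose $K$, $L$ and $\mathcal G_N$ so that the events $\{\hat\beta_*\in\mathcal B\}$ and $\{Y\in\mathcal G_N\}$ each have probability at least $1-\epsilon/3$. Choose $m$ with $L_0L(2/m)^{1/2}\le1/2$, and take $m$ blocks of size at most $2N/m$.

By (A.4), there is $c_1>0$ such that, with probability at least $1-\epsilon/3$, $\inf_{\mathcal B}\Lambda_I\ge c_1$ for every block. Let $\mathcal E_N$ be the intersection of these three events.

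Fix a block $I$ and the errors outside it. Let $\mathcal S\subset\mathbb R^I$ be the corresponding section of $\mathcal E_N$. On $\mathcal S$, the fit is an $L\rho$-Lipschitz function of $y=e_I$. By Kirszbraun's theorem it extends to $\mathbb R^I$ with the same constant. Projecting onto $\mathcal B$ gives an $L\rho$-Lipschitz extension $b:\mathbb R^I\to\mathcal B$. Define

$$\Phi(y)=y-u_I\{b(y)\}.$$

The subtracted map has Lipschitz constant at most $L_0|I|^{1/2}L\rho\le1/2$, so $\Phi$ is Lipschitz and injective. The subtracted map also factors through $\mathbb R^p$. Almost everywhere, its derivative thus has at most $p$ nonzero eigenvalues, each of modulus at most $1/2$. It follows that

$$|\det\Phi'(y)|\ge2^{-p}\quad\text{almost everywhere},$$

whatever the size of the block.

Let $q_I$ be the joint density of $e_I$. On $\mathcal S$ we have $\Phi(y)=r_I$ and $q_I(y)\le c_1^{-1}q_I\{\Phi(y)\}$. The change of variables formula for injective Lipschitz maps gives

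$$\int_{\mathcal S}1_A\{\Phi(y)\}\,q_I(y)\,dy\le\frac{2^p}{c_1}\int(1_Aq_I)\{\Phi(y)\}\,|\det\Phi'(y)|\,dy\le\frac{2^p}{c_1}P(e_I\in A).$$

Integrating over the remaining errors proves (A.3). □

*Proof of the theorem.* For a Borel function $Q$, put $\|Q\|_*^2=\sup_iEQ^2(e_i)$ and $\dot m_i(Q)=E\{Q(e_i)q_i'(e_i)/q_i(e_i)\}$. By the Cauchy–Schwarz inequality, $|\dot m_i(Q)|\le C\|Q\|_*$. For bounded $w$, define the linear functional

$$\mathcal L_N(Q)=N^{-1/2}\sum_{i=1}^Nw_i\{Q(r_i)-Q(e_i)-\dot m_i(Q)\dot f_i^{\,t}(\hat\beta_*-\beta)\}.$$

If $Q$ is smooth with compact support, then $\dot m_i(Q)=-EQ'(e_i)$. Taylor's formula and Chebyshev's inequality give $\mathcal L_N(Q)=o_p(1)$.

For general $Q$, center both $Q(r_i)$ and $Q(e_i)$ at $EQ(e_i)$. Apply (A.3) and then Chebyshev's inequality to the sum over each block. For every $\zeta>0$ we obtain

$$\limsup_NP\{|\mathcal L_N(Q)|>\zeta\}\le\epsilon+C_\epsilon'\|Q\|_*^2/\zeta^2,\tag{A.5}$$

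where $C_\epsilon'$ does not depend on $Q$.

By (F), the error laws are tight, and $\sup q_i\le2\|\phi_i'\|_2\le C$. Tightness and uniform integrability allow $T(|\cdot|)$ to be approximated in $\|\cdot\|_*$ by bounded functions with compact support. The density bound allows these in turn to be approximated by smooth functions with compact support. Apply (A.5) to the approximation error. Letting that error tend to zero, and then $\epsilon$, gives

$$\mathcal L_N\{T(|\cdot|)\}=o_p(1).$$

Finally, (A) gives $\sum|T(|e_i|)|=O_p(N)$ and $\max|T(|e_i|)|=o_p(N^{1/2})$. By (A.3), both bounds hold with $r_i$ in place of $e_i$. The $k$ deleted terms are therefore negligible, (A.1) holds, and Lemma A.1 completes the proof. □

### A.3 Proof of Theorem 4.2

Put $\tau=1/N$, $S^\tau(x)=S\{\max(x,\tau)\}$ and $T^\tau=T_1-S^\tau$. If $S\equiv0$, omit all steps involving $S$.

*Step 1: the truncated transformation.* Without using (4.2), we show that for bounded $w$, uniformly on $\mathcal B$,

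$$N^{-1/2}\sum_{i=1}^Nw_i\big[T^\tau\{d_i(b)\}-T(|e_i|)-\dot m_i\dot f_i^{\,t}(b-\beta)\big]=o_p(1),\tag{A.6}$$

$$\sum_i|T^\tau\{d_i(b)\}|=O_p(N),\qquad\max_i|T^\tau\{d_i(b)\}|=o_p(N^{1/2}).\tag{A.7}$$

The density bound gives

$$\sup_{i,u}E(S-S^\tau)(|e_i-u|)\le C\int_0^\tau x^{-c}dx\le CN^{c-1}.\tag{A.8}$$

We may thus replace $T(|e_i|)$ by $T^\tau(|e_i|)$ in (A.6) at a cost of $O_p(N^{c-1/2})$. By (A.8) and (S3), the expectation of the resulting sum is, uniformly,

$$O(N^{c-1/2})+o(N^{1/2}\rho^{1/(2\nu)})+O(N^{1/2}\rho^2)=o(1).$$

The centered contribution of $T_1$ is uniformly $o_p(1)$ by Lemma A.2. Indeed, (S2) gives the second condition there, and it shows that the squared envelopes have total expectation $O(\rho^\kappa)$.

It remains to treat $\psi(y)=S^\tau(|y|)$. This function is bounded by $A_N=CN^c$ and has total variation at most $2A_N$. Moreover,

$$\int\{\psi(y-u)-\psi(y)\}^2dy\le C|u|^{1-2c}.$$

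On $|y|\le2|u|$, this follows from $\psi(y)\le C|y|^{-c}$. Elsewhere we may truncate $\psi$ at height $C|u|^{-c}$, and bound the integral by that height times $|u|$ times the total variation.

Take a $\tau$-net of $\mathcal B$ with at most $CN^p$ points. By Bernstein's inequality and a union bound, the centered contribution of $\psi$ is, uniformly over the net,

$$O_p\{\rho^{1/2-c}(\log N)^{1/2}+N^{c-1/2}\log N\}=o_p(1).$$

For a net point $b$, let $\omega_i(b)$ be the variation of $\psi$ on the interval with center $e_i-u_i(b)$ and half-width $L_0\tau$. Then $0\le\omega_i(b)\le2A_N$, and Fubini's theorem gives $E\omega_i(b)\le CA_N/N$. By independence,

$$E\exp\Big\{\sum_i\omega_i(b)/(2A_N)\Big\}\le C.$$

The maximum of $\sum_i\omega_i(b)$ over the net is therefore $O_p(N^c\log N)$. This controls the passage from the net to $\mathcal B$ and proves (A.6). The same exponential bound, applied to indicators of intervals, gives

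$$n_N:=\sup_{b\in\mathcal B}\#\{i:d_i(b)\le\tau\}=O_p(\log N).\tag{A.9}$$

For (A.7), note that the $T_1^2(|e_i|)$ are uniformly integrable by (A) and (S1). With (S2), this gives both bounds for $T_1$. For $S^\tau$, the maximum is at most $CN^c$. Its sum has expectation $O(N)$ and is controlled uniformly by the preceding argument with $w_i=1$.

*Step 2: proof of (a).* Define

$$\Delta_N=\sum_{i\notin D}(S-S^\tau)(|r_i|)\ge0.$$

By Step 1 and Lemma A.1, it suffices to show that $\Delta_N=o_p(N^{1/2})$. If $S$ is bounded, this follows from (A.9).

Otherwise $k\ge p$. For $j>p$, put

$$\gamma_j=\frac{j-p}{2(j-\nu p)},\qquad\delta_j=N^{-1/(2\gamma_j)},\qquad\underline d_j=\inf_{b\in\mathcal B}d_{(j)}(b).$$

Then $\gamma_j$ is strictly increasing, $\gamma_{k+1}=\gamma$, $\delta_j\le1/N$, and

$$N^j\rho^p\delta_j^{\,j-p}=1.\tag{A.10}$$

For $x\le\rho$, take an $x$-net of $\mathcal B$ with at most $C(\rho/x)^p$ points. If $\underline d_j<x$, then some net point has $j$ absolute residuals below $(1+L_0)x$. Hence

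$$P(\underline d_j<x)\le C(\rho/x)^p(Nx)^j.$$

By (A.10), $P(\underline d_j<\epsilon\delta_j)\le C\epsilon^{j-p}$ for $0<\epsilon\le1$.

On $\{\hat\beta_*\in\mathcal B\}$, monotonicity gives

$$\Delta_N\le S(\underline d_{k+1})+n_NS(\underline d_{k+2}).\tag{A.11}$$

By (4.2), the first term is $o_p(\delta_{k+1}^{-\gamma})=o_p(N^{1/2})$. The second is $O_p(N^{\gamma/(2\gamma_{k+2})}\log N)$, which is also $o_p(N^{1/2})$ because $\gamma<\gamma_{k+2}$. This proves (a).

*Step 3: a consequence of the expansion.* Assume the conditions of (b), and suppose the expansion holds for a given fit of rate $\nu$. Then $\hat\alpha-\alpha=O_p(\rho)$.

Let $\Psi_N^\tau$ be $\Psi_N$ with $T^\tau$ in place of $T$. By Step 1, (A.2) applies to $\Psi^\tau_N$. Combining it with (A.6), (A.7) and (4.1) gives $N^{1/2}\Psi^\tau_N(\hat\alpha)=o_p(1)$. Since $\Psi_N(\hat\alpha)=0$,

$$N^{-1/2}\sum_{i\notin D}W_i(\hat\alpha,\hat\alpha_*,\hat\beta_*)\,(S-S^\tau)(|r_i|)=o_p(1).$$

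With probability tending to one, the first coordinates of all these weights exceed $c_0/2$. Thus $\Delta_N=o_p(N^{1/2})$. Because $S^\tau\le CN^c$, we conclude that

$$S\{d_{(k+1)}(\hat\beta_*)\}=o_p(N^{1/2}).\tag{A.12}$$

We now modify a given fit $(\tilde\alpha,\tilde\beta)$ of rate $\nu$ so that (A.12) fails. Keep $\hat\alpha_*=\tilde\alpha$ and fix an enumeration of $\mathbb Q^p$. Given a radius and a threshold $x$, let $\hat\beta_*$ be the first rational point $b$ in the open ball of that radius about $\tilde\beta$ for which $d_{(k+1)}(b)<x$. If there is none, take the first rational point of the ball.

This is a measurable function of the data. It takes countably many values, so almost surely no residual vanishes. By continuity, the threshold is met whenever any point of the open ball meets it.

We use one geometric fact. Choose $p$ indices from different sets $I_l$. On any ball of radius $O(\rho)$ about $\beta$, the map $b\mapsto(u_i(b))$ has derivative within $O(\rho)$ of a matrix with uniformly bounded inverse. It is therefore bi-Lipschitz there, with uniform constants. By the contraction principle, the image of a ball of radius $\epsilon\rho$ contains a cube of half-width $c_1\epsilon\rho$ about the image of its center, for a fixed $c_1>0$.

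*Step 4: proof of (b) for $k<p$.* Fix $t$ and $\epsilon$. Since $N\rho\to\infty$ and the densities are bounded below near zero, with probability tending to one each of $I_1,\dots,I_p$ contains an index with

$$|e_i-u_i(\beta+\rho t)|<c_1\epsilon\rho.$$

Some point within $\epsilon\rho$ of $\beta+\rho t$ then has $p$ zero residuals.

Apply this to a finite net of values of $t$, and use tightness of $(\tilde\beta-\beta)/\rho$. For each $\epsilon>0$, such a point lies within $3\epsilon\rho$ of $\tilde\beta$ with probability tending to one. The same is then true for some sequence $\epsilon_N\to0$.

Use radius $4\epsilon_N\rho$ and a threshold $x>0$ with $S(x)\ge N$, which exists because $S$ is unbounded. The resulting fit violates (A.12).

*Step 5: proof of (b) for $k\ge p$.* Put $j=k+1$ and $x=\delta_j$. For $J\in I_1\times\dots\times I_j$, let $\mathcal A_J$ be the event that some $b$ with $\|b-\beta\|\le\rho$ has $d_i(b)<x$ for all $i\in J$. Let $X=\sum_J1(\mathcal A_J)$.

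If the first $p$ errors of $J$ are smaller than $c_1\rho$ in absolute value, some such $b$ interpolates them. Each other error of $J$ lies within $x$ of $u_i(b)$ with conditional probability at least $2c_0x$. So $P(\mathcal A_J)\ge C^{-1}\rho^px^{j-p}$, and (A.10) gives $EX\ge C^{-1}$.

Suppose $J'$ shares $s$ indices with $J$, and condition on the errors indexed by $J$. Select $p$ indices of $J'$, including as many shared ones as possible. On $\mathcal A_{J'}$, the selected errors are at most $C\rho$ in absolute value. They also confine $b$ to a set of diameter $Cx$, and so confine each other error of $J'$ to an interval of length $Cx$. Therefore

$$P(\mathcal A_{J'}\mid e_J)\le\begin{cases}C\rho^{p-s}x^{j-p},&s\le p,\\ Cx^{j-s},&s>p.\end{cases}$$

There are at most $CN^{j-s}$ such $J'$. By (A.10), their total contribution is at most $C(N\rho)^{-s}$ in the first case and $C(Nx)^{j-s}$ in the second. Both are bounded, so $EX^2\le C\,EX$. Hence

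$$P(X>0)\ge(EX)^2/EX^2\ge c_2>0.$$

Choose $K$ with $P\{\|\tilde\beta-\beta\|\ge(K-1)\rho\}\le c_2/2$ for large $N$. Use radius $K\rho$ and threshold $\delta_j$. With probability at least $c_2/2$,

$$S\{d_{(k+1)}(\hat\beta_*)\}\ge S(\delta_j).$$

Since (4.2) fails, there are $y_l\downarrow0$ and $c_3>0$ with $S(y_l)\ge c_3y_l^{-\gamma}$. For $N=\lceil y_l^{-2\gamma}\rceil$ we have $\delta_j\le y_l$, and so $S(\delta_j)\ge c_3(N/2)^{1/2}$. This contradicts (A.12). □

### A.4 Proof of Theorem 4.3

**Lemma A.4.** *Let $T$ be given by (4.3), let the $q_i$ be uniformly Lipschitz, and assume (A). Take $T_1=\max(T,0)$ and $S=\max(-T,0)$. Then (S1) and (S2) hold for every $c$ with $\max(0,-\lambda)<c<1/2$. Moreover, for bounded constants $\dot m_i$,*

$$\sup_i\big|ET(|e_i-u|)-M_i-\dot m_iu\big|=O(|u|^{2-c}).$$

*In particular (S3) holds for $\nu=1/2$, and for every $\nu>1/4$ when $\lambda\ge0$.*

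*Proof.* Uniformly Lipschitz densities are uniformly bounded, and $T_1$ is Lipschitz. This gives (S1) and (S2).

The derivative of $T_1(|y|)$ is bounded and has bounded variation. Hence $ET_1(|e_i-u|)$ has a bounded Lipschitz derivative, uniformly in $i$.

The derivative of $ES(|e_i-u|)$ is $\int S(|y-u|)q_i'(y)\,dy$. It is bounded, and differs from its value at zero by at most

$$C\int\big|S(|y-u|)-S(|y|)\big|\,dy=4C\int_0^{|u|/2}S(x)\,dx=O(|u|^{1-c}).$$

Integration in $u$ proves the claim. □

*Step 1: reduction to a continuous process.* Let $\rho=N^{-1/2}$. Since $|\lambda|<1/2$, we can choose

$$\max(0,-\lambda)<c<(1-h)/2.$$

Now $T^\tau(x)=T\{\max(x,\tau)\}$. Define

$$\xi_i(t)=T^\tau\{d_i(\beta+\rho t)\}-T^\tau(|e_i|),\qquad Z_N(t)=N^{(h-1)/2}\sum_iW_i\{\xi_i(t)-E\xi_i(t)\}.$$

With $\hat t=N^{1/2}(\hat\beta_*-\beta)$, we claim that

$$N^{h/2}R_N=Z_N(\hat t)+o_p(1).\tag{A.13}$$

By (A.6), (A.7) and Lemma A.1, it suffices to check that four errors are $o_p(N^{-h/2})$.

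1. Truncation at the true errors and in the expectations costs $O_p(N^{c-1/2})$, by (A.8).
2. Linearization of the expectations costs $O_p(N^{-(1-c)/2})$, by Lemma A.4.
3. Each deleted value of $T^\tau$ is at least $-CN^c$. By monotonicity it is at most the average retained value, which is $O_p(1)$ by (A.7). Deletion thus costs $O_p(N^{c-1/2})$.
4. Truncation at the retained residuals costs $O(N^{-1/2}\Delta_N)$. For $\lambda>0$, $\Delta_N=O_p(\log N)$. For $\lambda\le0$, (A.11) gives $\Delta_N=O_p(N^{|\lambda|/(2\gamma)}\log^2N)$. The required inequality $|\lambda|/(2\gamma)<(1-h)/2$ follows from $k+1>p/(1+2\lambda)$.

This proves (A.13).

*Step 2: tightness.* Truncation does not increase the increments of $T$. By scaling,

$$\int\{T(|y-u|)-T(|y-u'|)\}^2dy=v_\lambda|u-u'|^{2h}.$$

Hence $E\|Z_N(t)-Z_N(s)\|^2\le C\|t-s\|^{2h}$ on each fixed ball.

Put $\kappa_1=(1-h)/2-c>0$. Each summand of $Z_N(t)-Z_N(s)$ is bounded by $CN^{-\kappa_1}$. It is also bounded by $CN\|t-s\|$, because $T^\tau$ has Lipschitz constant at most $N^{3/2}$. A weighted geometric mean of these bounds is $C\|t-s\|^{\kappa_2}$, where $\kappa_2=\kappa_1/(1+\kappa_1)$.

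Rosenthal's inequality now gives, for $n\ge2$,

$$E\|Z_N(t)-Z_N(s)\|^n\le C_n\big(\|t-s\|^{nh}+\|t-s\|^{2h+(n-2)\kappa_2}\big).$$

For large $n$ both exponents exceed $p$. Since $Z_N(0)=0$, Kolmogorov's criterion shows that $Z_N$ is tight among continuous functions on each ball. With (A.13), this proves $R_N=O_p(N^{-h/2})$.

*Step 3: the limit.* Put $a_i(t)=u_i(\beta+\rho t)/\rho=\dot f_i^{\,t}t+O(\rho)$. Substituting $e_i=\rho y$ gives

$$\rho^{-2h}E\{\xi_i(t)-\xi_i(s)\}^2=\int\big\{T^{\rho}(|y-a_i(t)|)-T^{\rho}(|y-a_i(s)|)\big\}^2q_i(\rho y)\,dy,$$

where $T^\rho(x)=T\{\max(x,\rho)\}$.

The function $(T^\rho-T)(|\cdot|)$ tends to zero in $L^2$. For large $A$, the part of the integral over $|y|>A$ is at most $CA^{2h-2}$. On $|y|\le A$, $q_i(\rho y)-q_i(0)\to0$ uniformly. Thus, uniformly in $i$,

$$\rho^{-2h}E\{\xi_i(t)-\xi_i(s)\}^2=v_\lambda\,q_i(0)\,|\dot f_i^{\,t}(t-s)|^{2h}+o(1).\tag{A.14}$$

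Splitting at $|e_i|=A\rho$ and using the Cauchy–Schwarz inequality gives

$$\rho^{-h}E\|\xi_i(t)\ell_{Ni}(e_i)\|\le C\big[E\|\ell_{Ni}(e_i)\|^21(|e_i|\le A\rho)\big]^{1/2}+CA^{h-1}.$$

By uniform integrability, the right side tends to zero uniformly in $i$ as $N\to\infty$ and then $A\to\infty$. Replacing $\ell_{Ni}$ by $1$ shows likewise that $\rho^{-h}E|\xi_i(t)|\to0$.

Consequently $Z_N(t)$ is asymptotically uncorrelated with $N^{-1/2}\sum\ell_{Ni}(e_i)$. By (A.14) and polarization,

$$\operatorname{cov}\{Z_N(t),Z_N(s)\}\to\tfrac12v_\lambda\{\Gamma(t)+\Gamma(s)-\Gamma(t-s)\}.$$

The summands of $Z_N$ are uniformly $o(1)$, so the joint Lindeberg condition holds. Together with Step 2, this shows that $(Z_N,\hat t)$ converges in law to $(Z_\infty,U)$, in the topology of uniform convergence on balls. Here $Z_\infty$ is a continuous centered Gaussian field with the displayed covariance, independent of $U$.

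Therefore $Z_N(\hat t)$ converges in law to $Z_\infty(U)$. Given $U$, this is normal with covariance $v_\lambda\Gamma(U)$, and (A.13) completes the proof. □

## APPENDIX B. FITS THAT SATISFY THE LIPSCHITZ CONDITION

**Proposition B.1.** *Let $\hat\beta_*$ be a subvector of a root-$N$ consistent estimator $\hat\omega$ of a parameter $\omega$ of fixed dimension. Suppose that $\sum\psi_i(Y_i,\hat\omega)=0$ with probability tending to one, and that the following conditions hold.*

*(i) For $v$ in a fixed neighborhood of $\omega$, $\psi_i(y,v)$ is continuously differentiable in $v$, and*

$$\|\psi_i(y,v)-\psi_i(y',v)\|\le\{J_i(y)+J_i(y')\}|y-y'|,\qquad\sup_iEJ_i^2(Y_i)<\infty.$$

*(ii) There are nonrandom matrices $A_N$ with $\|A_N^{-1}\|\le C_0$ such that $N^{-1}\sum\partial\psi_i(Y_i,v)/\partial v-A_N=o_p(1)$, uniformly on each ball $\|v-\omega\|\le KN^{-1/2}$.*

*Then the fit is Lipschitz.*

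*Proof.* Let $\mathcal G_N$ be the set of data $y$ for which four conditions hold: the equation is solved; $\hat\omega$ lies in the ball of (ii); the difference in (ii) has norm at most $1/(2C_0)$ throughout that ball; and $\sum J_i^2(y_i)\le K^2N$. For large $K$ and $N$, this set has probability at least $1-\epsilon$.

Take $y,y'\in\mathcal G_N$, with solutions $v,v'$. Integrating the derivative along the segment from $v$ to $v'$, and then using both equations, gives

$$\frac{\|v-v'\|}{2C_0}\le\Big\|N^{-1}\sum\{\psi_i(y_i,v')-\psi_i(y_i,v)\}\Big\|=\Big\|N^{-1}\sum\{\psi_i(y_i,v')-\psi_i(y_i',v')\}\Big\|.$$

By (i) and the Cauchy–Schwarz inequality, the right side is at most $2KN^{-1/2}\|y-y'\|$. □

The equations for nonlinear least squares, pseudo-likelihood and normal theory maximum likelihood are polynomials of degree at most two in the residuals. With smooth bounded coefficients and bounded error variances, they satisfy (i) with $J_i(y)=C\{1+|y-f(x_i,\beta)|\}$. So do the stacked equations for any fixed number of cycles of generalized least squares with pseudo-likelihood weights. These fits are therefore Lipschitz whenever they are root-$N$ consistent and satisfy (ii).
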